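# Stochastic Complexity of Tree Models at Every Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the minimax coding regret for the model of an arbitrary context tree, with no relation assumed between the size of the tree and the length $n$ of the data. To each tree we attach its self-entropy, the maximum likelihood codelength of its own nodes. We show that this number evaluates the constant term in the asymptotic formula of Takeuchi and Barron, and that for every $n$ the minimax regret is the maximum of that formula over all subtrees. The error per context is polylogarithmic in the size of the subtree. A single code, independent of the tree, attains this value. Bayes mixtures over the model do not: for almost all large trees the minimax regret is of order $\log^3 n$, while every such mixture has regret at least $n^{2/3-o(1)}$.**

## I. Introduction

We consider universal coding of a string $x^n$ over an alphabet of $D+1$ letters. The target class is the model $S(T)$ of a context tree $T$ with $\ell=\ell_T$ contexts [20]. Its minimax regret $R_n(T)$ is the part of the Stochastic Complexity that is charged to the model. We ask for its value for all pairs $(T,n)$.

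For a fixed tree and $n\to\infty$, Rissanen's formula [12] holds:

$$R_n(T)=\frac{D\ell}{2}\log\frac{n}{2\pi}+\log C_J(T)+o(1),\tag{1}$$

where $C_J(T)$ is the Jeffreys integral. This was shown for memoryless sources in [22], for Markov chains in [4], [18], and for general trees by Takeuchi and Barron [15]. The difficulty in the last case is that a tree model is in general a curved exponential family [17], unless it is an FSMX model, one whose contexts are the states of an automaton. The strategy of [15] therefore mixes over a larger model, such as the FSM closure [11].

Formula (1) does not say how large its constant term is, or for which $n$ it applies. The finite length bounds behind Context Tree Weighting [21], [8] charge for the parameters according to their number, whatever the shape of the tree. The growth of redundancy with the size of the model has been determined for special families, such as renewal processes [2] and Markov chains with many states [19]. These are of FSMX type.

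We show that for general trees the curvature changes the order of magnitude of the answer. We define the *self-entropy* $h(T)$ by counting factors of the nodes of $T$. It vanishes for FSMX models and can be of order $\ell^2$. Our main result (Theorem 1 in Section V) implies that, uniformly in $T$ and $n$,

$$\log C_J(T)=-\frac{D^2}{2}h(T)+O(\ell\log^2\ell),\tag{2}$$

$$R_n(T)=\max_{U\subset T}\Big\{\frac{D\ell_U}{2}\log n-\frac{D^2}{2}h(U)\Big\}+O(\ell\log^2\ell),\tag{3}$$

where $U$ ranges over subtrees. In the theorem itself the errors depend only on the size of $U$, so it also applies to trees much larger than $n$. The same bounds hold for the minimax expected redundancy.

For a fixed curved family, mixtures over the family can miss the minimax regret by a constant [16]. For suitably constructed classes of processes they can fail completely [13]. We determine their regret for all tree models, and find that the constant they lose is $D^2h(T)/2$, up to the error above (Theorem 2). For almost all trees we obtain $R_n(T)$ within a factor $1+o(1)$, and show that at moderate $n$ every mixture over $S(T)$ is worse by more than any polynomial (Theorem 3). None of our proofs uses (1).

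## II. Preliminaries

Let $\mathcal X=\{0,\dots,D\}$ and $A=D+1\ge2$. Logarithms are natural. The positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $D$. A *factor* of a word is a contiguous subword, and $\lambda$ is the empty word.

A *context tree* is a finite nonempty set $T$ of words that is closed under taking suffixes. Its elements are *nodes*. The elements of $\partial T=\{av:a\in\mathcal X,\ v\in T\}\setminus T$ are *contexts*. There are $\ell_T=D|T|+1$ contexts, each of length less than $\ell_T$. Every word outside $T$ has exactly one context as a suffix. A *subtree* is a context tree $U\subset T$. The tree is *FSMX* if $sa\notin T$ for all $s\in\partial T$ and $a\in\mathcal X$, that is, if $T$ is closed under taking factors.

The words $av$ list $(T\cup\partial T)\setminus\{\lambda\}$ without repetition. Hence for any real function $g$,

$$\sum_{s\in\partial T}g(s)=g(\lambda)+D\sum_{v\in T}g(v)+\sum_{v\in T}\sum_{a}\big(g(av)-g(v)\big).\tag{4}$$

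A parameter $u=(u_{a|s})$ assigns a distribution on $\mathcal X$ to each context. Its coordinates are the $u_{a|s}$ with $a\ge1$. Fix a past $\dots x_{-1}x_0$; all bounds below are uniform in it. Let $\tau_{sa}$ count the positions $1\le i\le n$ at which the letter $a$ follows $s$, and let $\tau_s=\sum_a\tau_{sa}$. The model $S(T)$ consists of the laws

$$p_u(x^n)=\prod_{s\in\partial T}\prod_a u_{a|s}^{\tau_{sa}}.$$

Note that $S(U)\subset S(T)$ if $U\subset T$. Write $\hat u$ for the maximum likelihood estimate and $\hat p_T(x^n)$ for the maximized likelihood.

The worst case regret of a probability mass function $q$ is $r_n(q,T)=\max_{x^n}\log(\hat p_T(x^n)/q(x^n))$. We study

$$R_n(T)=\min_q r_n(q,T),\qquad \bar R_n(T)=\min_q\max_u KL(p_u\|q),\qquad B_n(T)=\inf_\rho r_n\Big(\int p_u\,\rho(du),T\Big).$$

The prior $\rho$ is arbitrary and may depend on $n$. We have $\bar R_n\le R_n\le B_n$, and $R_n(T)=\log\sum_{x^n}\hat p_T(x^n)$ by [14].

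On $N\ge1$ letters, the Krichevsky–Trofimov (KT) mixture has regret at most $(D/2)\log N+C$ against memoryless sources [9], [22]. Using it in each context gives

$$B_n(T)\le\frac{D\ell_T}{2}\log n+C\ell_T.\tag{5}$$

Finally, if $\mu_s(u)$ is the stationary probability of the context $s$, the Jeffreys integral is [15]

$$C_J(T)=\int\prod_{s\in\partial T}\Big(\mu_s(u)^{D/2}\prod_a u_{a|s}^{-1/2}\Big)du.$$

## III. Self-Entropy of Context Trees

Let $\#(w,y)$ be the number of occurrences of $w$ as a factor of $y$. The *cost* of a word $y$ under a parameter $u$ of $S(T)$ is

$$\gamma_u(y)=\sum_{s\in\partial T}\sum_a\#(sa,y)\log\frac1{u_{a|s}}\in[0,\infty].$$

It is the codelength of those letters of $y$ whose contexts lie inside $y$. Thus the cost of a factor of $y$ is at most that of $y$, and

$$p_u(y\mid\text{any past})\le e^{-\gamma_u(y)}.\tag{6}$$

*Definition 1 (Self-Entropy):* Let $F(w)=\sum_{v\in T}\#(w,v)$. The self-entropy of $T$ is

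$$h(T)=\min_u\sum_{v\in T}\gamma_u(v)=\sum_{s\in\partial T}\sum_aF(sa)\log\frac{\sum_bF(sb)}{F(sa)}.$$

The uniform source gives $0\le h(T)\le\sum_{v\in T}|v|\log A$. In an FSMX tree no context is a factor of a node, so $h(T)=0$.

*Example 1:* Let $D=1$ and let $T$ consist of the suffixes of $(110)^j0$. The words $1$ and $10$ are contexts. All other contexts end in $00$, so they are never followed by a letter inside a node. Both $F(10)$ and $F(11)$ equal $\ell^2/6+O(\ell)$, and $F(100)\le\ell$. Hence $h(T)=(\ell^2/3)\log2+O(\ell\log\ell)$. The same estimate holds for every subtree, with its own $\ell$.

*Lemma 1:* Given $u$, list the nodes of $T$ as $v_1,v_2,\dots$ by nondecreasing cost, with shorter words first among equal costs. Then $U_j=\{v_1,\dots,v_j\}$ is a subtree, and $h(U_j)\le\sum_{v\in U_j}\gamma_u(v)$.

*Proof:* A node that is a proper factor of another node precedes it in the list. So $U_j$ is a subtree. For the same reason, a context of $U_j$ that is a factor of a node of $U_j$ lies outside $T$, and is therefore a context of $T$. The parameter $u$ on these contexts is thus a candidate in the minimum defining $h(U_j)$. ∎

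By (6), a word of high cost is rare. The converse can fail, because the contexts of its other letters extend into the past. The next lemma constructs sources under which the contexts are, on average, about as frequent as (6) allows.

*Lemma 2:* Let $T$ have $\ell$ contexts. There are a word $z$ of length $O(\log\ell)$, a cube $\mathcal B$ of parameters with side at least $\ell^{-C}$, and numbers $\theta_s>0$ such that

$$p_u(zs\mid\text{any past})\ge\theta_s\qquad(u\in\mathcal B,\ s\in\partial T),$$

$$\sum_{s\in\partial T}\log\frac1{\theta_s}\le Dh(T)+C\ell\log^2\ell.$$

*Proof:* For a nonempty word $w$, let $\pi(w)$ be the fraction of the $A\ell$ words $sa$ that begin with $w$. Put $W=F+\pi$. Then

$$\sum_aW(wa)\le W(w)\le\ell^2,\qquad W(sa)\ge\frac1{A\ell}.$$

Define $u^*_{a|s}=W(sa)/\sum_bW(sb)$ and $\beta=\log(A\ell^3)$. We have $u^*_{a|s}\ge W(sa)/W(s)\ge e^{-\beta}$.

For every letter $b$ and word $y$,

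$$\gamma_{u^*}(by)-\gamma_{u^*}(y)\le\sum_{sa\text{ a prefix of }by}\log\frac{W(s)}{W(sa)}\le\beta.\tag{7}$$

Indeed, $W$ is nonincreasing along the prefixes of $by$, so the sum is part of a telescoping sum of nonnegative terms.

With $F_s=\sum_bF(sb)$ we also have

$$\sum_{v\in T}\gamma_{u^*}(v)\le\sum_{s,a}F(sa)\log\frac{F_s+1}{F(sa)}\le h(T)+\ell.$$

Together with (4) and (7), this gives $\sum_s\gamma_{u^*}(s)\le Dh(T)+C\ell\log\ell$.

The nodes have fewer than $\ell^2$ factors of any given length. So some word $z$ of length $k=\lfloor2\log_A\ell\rfloor+1$ occurs in no node. No word beginning with $z$ is a node, and hence in $zs$ every letter after $z$ has its context inside $zs$. By (7), for any past,

$$-\log p_{u^*}(zs\mid\text{past})\le k\beta+\gamma_{u^*}(zs)\le2k\beta+\gamma_{u^*}(s).$$

Let $L=k+\ell$, and let $\mathcal B$ be the cube centered at $u^*$ with side $e^{-\beta}/(DL)$. On $\mathcal B$ we have $u_{a|s}\ge(1-1/(2L))u^*_{a|s}$ for all $a$, including $a=0$. Since $|zs|<L$, we may take $\theta_s=\frac12\exp(-2k\beta-\gamma_{u^*}(s))$. ∎

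## IV. A Strategy for All Tree Models

In [15], a string that is atypical for its own maximum likelihood estimate is coded in a larger model, where it gains likelihood. We keep this principle but use a different enlargement. If a context occurs much more often than (6) predicts, we transmit the locations of its occurrences. This saves enough that its parameter need not be learned. The device is related to dictionary coding [23] and to the match models of practical compressors [10].

A *description* of $x^n$ has four parts.

1) A context tree $U$, at one bit for each node and each context. Put $\ell=\ell_U$.

2) The first $\min(\ell,n)$ letters, coded uniformly. Every later position $i$ has a context $s_i\in\partial U$. Its *window* is the interval $[i-|s_i|,i]\subset[1,n]$, which has at most $\ell$ positions.

3) A list of $K\ge0$ windows $I_1,\dots,I_K$ with increasing right ends, and their contents. Call $I_j$ a *head* if $j=1$ or $I_j\cap I_{j-1}=\emptyset$. For each $s\in\partial U$, send in unary the number $k_s$ of heads with context $s$, and then the set of their right ends. Next go through the windows in order. For each, send its last letter, and one bit telling whether it is followed by an overlapping window. If so, send the context of that window and the distance between the two right ends. The length of this part is at most

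$$\sum_s\log\binom n{k_s}+K(2\log\ell+C)+C\ell.\tag{8}$$

4) The remaining letters, from left to right, using one KT mixture for each context of $U$. These mixtures see only the letters of this part.

A description determines at most one string, and the lengths satisfy Kraft's inequality. Let $q_n(x^n)$ be proportional to the sum of $e^{-\text{length}}$ over the descriptions of $x^n$. Then $-\log q_n(x^n)$ is at most the length of any one of them. Note that $q_n$ depends neither on $T$ nor on the past.

*Lemma 3:* There are constants $C_0,C_1\ge1$ with the following property. Let $u$ be a parameter of $S(T)$, let $U$ be a subtree, and let $\omega\ge C_0\ell_U^6$. Suppose that $\gamma_u\le\log(n\omega)$ on $U$ and $\gamma_u\ge\log(n\omega)$ on $T\setminus U$. Then for every $x^n$,

$$\log\frac{p_u(x^n)}{q_n(x^n)}\le\frac{D\ell_U}{2}\log(n\omega)-\frac{D^2}{2}\sum_{v\in U}\gamma_u(v)+C_1\ell_U.$$

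*Proof:* We describe $x^n$ using the tree $U$. Parts 1 and 2 cost $O(\ell)$.

For $s\in\partial U$, let $N_s$ count the positions $i>\ell$ with $s_i=s$. Call $s$ *excessive* if $N_s\ge1$ and

$$\gamma_u(s)\ge\log\frac{n}{N_s}+\log\omega.$$

Take the windows of all positions with excessive contexts, and let $I_1,\dots,I_K$ be a minimal subfamily with the same union. By minimality, both ends increase with $j$, and $I_j\cap I_{j+2}=\emptyset$.

Split the list into chains, each starting at a head, and select the first, third, fifth, … window of each chain. The selected windows are disjoint, include all heads, and number at least $K/2$. By (6), the codelength that $p_u$ spends on the covered positions is at least

$$\sum_{s\text{ excessive}}k_s\log\frac n{N_s}+\frac K2\log\omega.\tag{9}$$

For any $y>0$ we have $\binom nk\le n^k/k!\le(n/y)^ke^y$. Apply this with $y=N_s/\ell$. Every position with an excessive context is covered, so the sum of $N_s$ over excessive $s$ is at most $K\ell$. Hence (8) is at most

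$$\sum_{s\text{ excessive}}k_s\log\frac n{N_s}+K(3\log\ell+C)+C\ell.$$

For large $C_0$, this exceeds (9) by at most $C\ell$.

Put $g(y)=\max\{0,\log(n\omega)-\gamma_u(y)\}$. A context $s$ used in part 4 is not excessive, so $0\le\log N_s<g(s)$. In particular $\gamma_u(s)<\log(n\omega)$. Thus $s\notin T$, and $s$ is a context of $T$. The letters coded at $s$ therefore cost at most $(D/2)g(s)+C$ more than under $p_u$. Since $g(av)\le g(v)$, identity (4) gives

$$\sum_{s\in\partial U}g(s)\le g(\lambda)+D\sum_{v\in U}g(v)=\ell\log(n\omega)-D\sum_{v\in U}\gamma_u(v).$$

Adding the four parts proves the claim. ∎

## V. Stochastic Complexity at Every Sample Size

For a context tree $U$ and real $n\ge1$, define

$$\phi_n(U)=\frac{D\ell_U}{2}\log n-\frac{D^2}{2}h(U).$$

*Theorem 1:* The following hold for every context tree $T$ and every $n\ge1$.

(a) With both maxima taken over the subtrees of $T$,

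$$\max_U\{\phi_n(U)-C\ell_U\log^2\ell_U\}\le\bar R_n(T)\le R_n(T)\le r_n(q_n,T)\le\max_U\{\phi_n(U)+C\ell_U\log\ell_U\}.$$

(b) $-C\ell_T\log^2\ell_T\le\log C_J(T)+\frac{D^2}{2}h(T)\le C\ell_T$.

(c) There is a constant $C_2$ such that if $r\ge2$, $n'\ge n\exp(C_2\log^2r)$ and $\bar R_{n'}(T)\le r$, then $r_n(q_n,T)\le r$.

Parts (a) and (b) give (2) and (3). Part (c) compares $q_n$, on its worst string, with the best code designed for $T$, in expectation. The price is a factor in the sample size that depends only on the redundancy itself.

*Proof of the lower bound in (a):* Apply Lemma 2 to $U$, put $L=|z|+\ell_U$, and draw $u$ uniformly from $\mathcal B$. Then $\bar R_n(T)\ge\bar R_n(U)\ge I(u;X^n)$. As in [3], we bound this mutual information by estimating $u$.

Cut the data into $J=\lfloor n/L\rfloor$ blocks of length $L$. Given what precedes it, each block begins with $zs$ with probability at least $\theta_s$. Hence $\tau_s$ stochastically dominates a binomial variable with parameters $J$ and $\theta_s$.

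Let $n_s=\lfloor J\theta_s/2\rfloor$, and suppose first that $n_s\ge1$. Chebyshev's inequality gives $P(\tau_s<n_s)\le2/n_s$. Given $u$, the successive letters emitted at $s$ can be drawn from an i.i.d. sequence. Estimate $u_{a|s}$ by the relative frequency of $a$ among the first $n_s$ of them, and by zero if fewer are seen. The mean squared error is at most

$$\frac1{4n_s}+\frac2{n_s}\le\frac{24L}{n\theta_s}.$$

If $n_s=0$, the right side exceeds one, so it bounds the error of the estimate zero.

The normal law maximizes differential entropy for a given second moment. With $\delta$ the side of $\mathcal B$, we obtain

$$I(u;X^n)\ge\frac D2\sum_{s\in\partial U}\log\frac{\delta^2n\theta_s}{48\pi eL}\ge\phi_n(U)-C\ell_U\log^2\ell_U.$$

*Proof of the upper bound in (a):* Fix $u$, list the nodes as in Lemma 1, and put $\omega_j=C_0(Dj+1)^6$. Let $j\ge1$ be the least index such that $j=|T|$ or $\gamma_u(v_{j+1})>\log(n\omega_j)$. By minimality,

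$$\gamma_u\le\log(n\omega_i)\ \text{ on }U_i,\qquad\text{for every }i\le j.\tag{10}$$

So Lemma 3 applies to $U_j$ and $\omega_j$. With Lemma 1 it gives

$$\log\frac{p_u(x^n)}{q_n(x^n)}\le\phi_{n\omega_j}(U_j)+C_1\ell_{U_j}.\tag{11}$$

The right side is at most $\phi_n(U_j)+C\ell_{U_j}\log\ell_{U_j}$. Now take $u=\hat u$.

*Proof of (b):* By (6) and (4),

$$\sum_s\log\frac1{\mu_s(u)}\ge\sum_s\gamma_u(s)\ge D\sum_{v\in T}\gamma_u(v)\ge Dh(T).$$

Since $\int\prod_{s,a}u_{a|s}^{-1/2}du\le e^{C\ell_T}$, the upper bound follows. For the lower bound, restrict the integral to the cube of Lemma 2, where $\mu_s(u)\ge\theta_s$.

*Proof of (c):* Fix $u$, take $j$ as above, and let $i=\min\{j,\lfloor r\rfloor+1\}$. Then $\ell_{U_i}\le Cr$. For large $C_2$, the lower bound in (a) at length $n'$ gives

$$r\ge\bar R_{n'}(T)\ge\phi_{n\omega_i}(U_i)+C_1\ell_{U_i}.$$

By (10) and Lemma 1, $\phi_{n\omega_i}(U_i)\ge0$. Thus $i<\ell_{U_i}\le r$, which forces $i=j$. The right side of (11) is therefore at most $r$. ∎

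*Remark 1:* An encoder that knows $T$ can find the description used in (11) from $\hat u$, in time polynomial in $n$ and $|T|$. The decoder does not need $T$.

## VI. Regret of Bayes Mixtures

Mixtures over $S(T)$ gain nothing from the self-entropy.

*Theorem 2:* Let $T$ be any context tree, with $\ell$ contexts.

(a) For all $n\ge1$, $B_n(T)=\frac{D\ell}{2}\log n+O(\ell\log\ell)$.

(b) Let $\nu,m\ge1$ and $n\ge2$. If at least $2\nu$ contexts have lengths in $[m,2m]$, then

$$B_n(T)\ge\frac\nu2\log\frac{cn}{\nu m\log n}.$$

For large $n$ the maximum in (3) is attained at $U=T$. Then (a) gives

$$B_n(T)-R_n(T)=\frac{D^2}{2}h(T)+O(\ell\log^2\ell).$$

*Proof of (a):* The upper bound is (5). For the lower bound, we construct strings that visit every context often and whose estimates fill a large volume.

Let $d=D\ell$, and let $m$ be the largest length of a context. For a word $y$, let $N^y=(N^y_{sa})$ be the vector of counts of the *block* $y0^m$, read after $0^m$. For any vector $N$, write $N_s=\sum_aN_{sa}$ and

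$$\Lambda_uN=(N_{sa}-u_{a|s}N_s)_{s\in\partial T,\,a\ge1}\in\mathbb R^d.$$

All entries of $N^\circ=\sum_{s,a}N^{sa}$ are at least one. Put $u^\circ_{a|s}=N^\circ_{sa}/N^\circ_s$.

*Step 1: The vectors $\Lambda_{u^\circ}N^y$ with $|y|\in\{m,m+1\}$ span $\mathbb R^d$.* Suppose that $\eta$ is orthogonal to them. Set $\eta_{s0}=0$. For $w\in\mathcal X^m$ with context $s$, put $f(w,a)=\eta_{sa}-\sum_bu^\circ_{b|s}\eta_{sb}$. Then $f$ sums to zero along each of these blocks.

Let $\alpha(w)$ be the sum of $f$ along $w$, read after $0^m$. Let $w'$ consist of the last $m$ letters of $wa$. Comparing the blocks $wa0^m$ and $w'0^m$ gives $f(w,a)=\alpha(w')-\alpha(w)$. Since $f(w,\cdot)$ has mean zero under $u^\circ$, the function $\alpha$ is harmonic for an irreducible finite Markov chain. It is therefore constant. Hence $f=0$ and $\eta=0$.

*Step 2: A volume bound.* Choose $y_1,\dots,y_d$ that give a basis. For $\xi\in[0,1]^d$, put

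$$N(\xi)=N^\circ+\sum_i\xi_iN^{y_i},\qquad\psi(\xi)_{a|s}=\frac{N_{sa}(\xi)}{N_s(\xi)}.$$

The total length of all the blocks involved is at most $Q=4A\ell^2$. The Jacobian determinant of $\psi$ is $P(\xi)/\prod_sN_s(\xi)^{2D}$, where

$$P(\xi)=\det\big(N_s(\xi)N^{y_i}_{sa}-N_{sa}(\xi)N^{y_i}_s\big)_{(s,a),\,i}.$$

This polynomial has integer coefficients and degree at most $d$, and $P(0)\ne0$.

Take a monomial $\prod_i\xi_i^{j_i}$ of largest total degree in $P$. The product of the shifted Legendre polynomials of degrees $j_i$ is bounded by one in absolute value on $[0,1]^d$, and is orthogonal to all other monomials of $P$. Hence

$$\int_{[0,1]^d}|P|\ge\prod_i\frac{(j_i!)^2}{(2j_i+1)!}\ge6^{-d}.$$

The equation $\psi(\xi)=u$ is the linear system $\Lambda_uN(\xi)=0$ in $\xi$. This system is nonsingular if $P\ne0$ at a solution. So $\psi$ is injective on $\{P\ne0\}$, and its image $\Omega$ has volume at least $(6Q^2)^{-d}$.

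*Step 3: The strings.* We may assume $n\ge64Q^3$, since otherwise $B_n\ge0$ suffices. Given $\xi$, let $K=\lfloor(n-m)/\|N(\xi)\|_1\rfloor\ge n/(2Q)$. Form $x^n$ from $0^m$, then $K$ copies of each block $sa0^m$, then $\lfloor K\xi_i\rfloor$ copies of each $y_i0^m$, and finally zeros.

Its counts satisfy $\tau_s\ge K$ and $\|\tau-KN(\xi)\|_1\le4Q$. Hence $\|\hat u-\psi(\xi)\|_2\le8Q/K$. By Pinsker's inequality, for every $u$,

$$\log\frac{\hat p_T(x^n)}{p_u(x^n)}\ge\frac K2\|\hat u-u\|_2^2\ge\frac n{8Q}\|\psi(\xi)-u\|_2^2-1.$$

If the prior $\rho$ has worst case regret $B$, it follows that

$$e^{-B}\le\int e^{1-n\|u'-u\|_2^2/(8Q)}\rho(du)\qquad\text{for all }u'\in\Omega.$$

Integrating over $\Omega$ gives $e^{-B}(6Q^2)^{-d}\le e(8\pi Q/n)^{d/2}$, which proves (a).

*Proof of (b):* We may assume $m\le n$. Among the given contexts, discard one from each complete family $\{bv:b\in\mathcal X\}$, and choose a set $V$ of $\nu$ of the remaining ones. Each $s=bv\in V$ then has a sibling $s'=b'v\notin V$. For $a\in\{0,1\}$, define the word

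$$G(s,a)=s\,a\,0^{2m}\,s'\,(1-a)\,0^{2m}.$$

Let $K=\lfloor n/(10\nu m)\rfloor$. For $j\in\{0,\dots,K\}^V$, form a string $x(j)$ by concatenating, for each $s\in V$, $j_s$ copies of $G(s,1)$ and $K-j_s$ copies of $G(s,0)$. Pad it with zeros to length $n$.

Replacing one $G(s,0)$ by $G(s,1)$ exchanges the two segments $v\,0\,0^{2m}$ and $v\,1\,0^{2m}$. In the multiset of factors of length at most $|s|+1$, the only change is that $s0,s'1$ become $s1,s'0$. Thus increasing $j_s$ by one moves one unit from $\tau_{s0}$ to $\tau_{s1}$. It leaves unchanged the counts at every other $t\in V$ with $|t|\le|s|$.

Put $b_s=\min(\tau_{s0},\tau_{s1})$ and $\Delta_s=\tau_sKL(\hat u_{\cdot|s}\|u_{\cdot|s})$. Comparison with the Hellinger distance gives $\Delta_s\ge(\sqrt{\tau_{sa}}-\sqrt{\tau_su_{a|s}})^2$ for each $a$. So, with the other indices fixed,

$$\sum_{j_s}\frac{e^{-\Delta_s}}{\sqrt{1+b_s}}\le2\sup_{y\in\mathbb R}\sum_{i\ge0}\frac{e^{-(\sqrt i-y)^2}}{\sqrt{1+i}}\le C.$$

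Summing over the indices in order of decreasing $|s|$, we get for every $u$

$$\sum_j\frac{p_u(x(j))}{\hat p_T(x(j))}\prod_{s\in V}(1+b_s)^{-1/2}\le C^\nu.\tag{12}$$

To bound the $b_s$, wrap $x_{1-m}\dots x_n$ around a circle and read it from a uniformly random position. This defines a stationary process $Y$ with $(m+1)H(Y_{m+1}|Y_1^m)\le H(Y_1^{m+1})\le\log(n+m)$. Grouping the contexts in $V$ by their last $m$ letters gives

$$\sum_{s\in V}b_s\le\sum_{w\in\mathcal X^m}\min(\tau_{w0},\tau_{w1})\le\frac{(n+m)H(Y_{m+1}|Y_1^m)}{\log2}\le\frac{Cn\log n}{m}.$$

We may assume $\nu m\le n$, as the claim is otherwise trivial. By the inequality of arithmetic and geometric means, $\prod_{s\in V}(1+b_s)\le(Cn\log n/(\nu m))^\nu$. Integrating (12) against a prior with worst case regret $B$ yields

$$(K+1)^\nu e^{-B}\le\Big(\frac{Cn\log n}{\nu m}\Big)^{\nu/2}.$$

Since $K+1\ge n/(10\nu m)$, this proves (b). ∎

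*Example 2:* Take the tree of Example 1, with $\ell\ge\sqrt n$ and $n\to\infty$. Theorem 1(a) and Theorem 2(b) give

$$R_n(T)\sim\max_{i\ge0}\Big\{\frac i2\log n-\frac{i^2}{6}\log2\Big\}=\frac{3\log^2n}{8\log2},\qquad B_n(T)\ge c\sqrt{\frac n{\log n}}.$$

## VII. Stochastic Complexity of Typical Tree Models

It is suggested in [15] that most tree models are curved. We now measure the effect. Let $T$ be uniformly distributed over the context trees with $M$ nodes, and put

$$\Sigma_n(T)=\frac{D^2}{2}\sum_{v\in T}\max\{0,\log(nA^{-|v|})\}.$$

In this section $X\lesssim Y$ means that $X/Y$ is bounded in probability, and $X\asymp Y$ means that $X\lesssim Y\lesssim X$.

*Theorem 3:* Let $M$ and $n$ tend to infinity in any manner.

(a) The ratios of $\bar R_n(T)$, $R_n(T)$ and $r_n(q_n,T)$ to $\Sigma_n(T)$ tend to one in probability, and $\Sigma_n(T)\asymp\min\{\log^3n,\ M\log n\}$.

(b) If $M\ge n^{2/3}$, then $R_n(T)\asymp\log^3n$, while $B_n(T)\ge n^{2/3}/\log^3n$ with probability tending to one.

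(c) $M^{-3/2}\log C_J(T)$ converges in law to $-\sqrt{AD^3}\,(\log A)\int_0^1\mathbf e(t)\,dt$, where $\mathbf e$ is the standard Brownian excursion.

By (c), the main terms of (1) have a negative sum for almost all trees whenever $\log n=o(\sqrt M)$.

The tree $T$ is a Galton–Watson tree conditioned on its size, with binomial offspring of mean one and variance $D/A$. Let $Z_j$ be its number of nodes of length $j$. We use three known facts.

- (F1) $EZ_j\le C(j+1)$ for all $j$ and $M$ [5, Theorem 1.13].
- (F2) If $j\to\infty$ and $j=o(\sqrt M)$, then $Z_j/j$ converges in law to a fixed gamma distribution [6] (see also [7, Theorem 5]).
- (F3) $M^{-3/2}\sum_{v\in T}|v|$ converges in law to $2\sqrt{A/D}\int_0^1\mathbf e(t)\,dt$ [1].

Let $m\to\infty$ with $m=o(\sqrt M)$. By (F2), for each $\delta>0$ there is an $\epsilon>0$ such that eventually $P(Z_j<\epsilon m)<\delta$ for all $j\in[m,2m)$. Markov's inequality, applied to the number of levels where this event occurs, gives $\sum_{m\le j<2m}Z_j\gtrsim m^2$. There are $AZ_{j-1}-Z_j$ contexts of length $j$, so with (F1) we get

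$$\#\{s\in\partial T:m\le|s|\le2m\}\gtrsim m^2.\tag{13}$$

Write $T_m=\{v\in T:|v|<m\}$. The bound $|T_m|\gtrsim m^2$ now holds along every sequence $m\to\infty$ with $m=o(\sqrt M)$, and $|T_m|$ is nondecreasing in $m$. With (F1), it follows that for every sequence $m\to\infty$,

$$|T_m|\asymp\min\{m^2,M\}.\tag{14}$$

The next lemma says that a typical tree model cannot compress its own nodes.

*Lemma 4:* Let $J\to\infty$. With probability tending to one, $\gamma_u(v)\ge|v|\log A-\log^5J$ for all $u$ and all nodes $v$ with $|v|\le J$.

*Proof:* Generate $T$ by drawing a uniform tree and then relabeling the children of each node by independent uniform permutations of $\mathcal X$. Let $k=\lceil6\log_AJ\rceil$. By (F1), we may assume $|T_{J+1}|\le J^3$ and $|T_{k+1}|\le k^3$. Condition on the first tree and on the permutations at depths less than $k$. This fixes $T_{k+1}$.

The claim is trivial for nodes of length at most $2k$. A longer node reads $v=y'yy''$ with $|y'|=|y''|=k$, and $y'y$ is uniformly distributed. Except with probability $Jk^3A^{-k}\le k^3J^{-5}$, no factor of $y'y$ of length $k$ is a node. In that case each letter of $y$ has a context of length at most $k$, and so

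$$e^{-\gamma_u(v)}\le\hat p_{T_k}(y\mid y')\qquad\text{for every }u.$$

By (5), the mean of $A^{|y|}\hat p_{T_k}(y\mid y')$ is at most $\exp(Ck^3\log J)$. By Markov's inequality, outside a further event of probability $J^{-4}$ we have $\gamma_u(v)\ge|y|\log A-C\log^4J$ for every $u$. A union bound over at most $J^3$ nodes finishes the proof. ∎

*Proof of Theorem 3:* (a) Put $t=\log_An$, $J=\lceil2t\rceil$ and $\omega=C_0(AJ^3)^6$. With probability tending to one, $|T_J|\le J^3$ and the conclusion of Lemma 4 holds. Then, for large $n$ and every $u$, the subtree $U=\{v\in T:\gamma_u(v)\le\log(n\omega)\}$ has no node of length $J$. So $U\subset T_J$, and Lemma 3 gives

$$r_n(q_n,T)\le\Sigma_n(T)+C\log n+C|T_J|\log^5J.$$

Next apply the lower bound of Theorem 1(a) to $U=\{v\in T:|v|\le t\}$, with $h(U)\le\sum_{v\in U}|v|\log A$. This gives

$$\bar R_n(T)\ge\Sigma_n(T)-C|T_J|\log^2J.$$

Finally $ct|T_{\lceil t/2\rceil}|\le\Sigma_n(T)\le Ct|T_J|$. By (14), $\Sigma_n(T)\asymp t\min\{t^2,M\}$, and both error terms are of smaller order.

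(b) The order of $R_n(T)$ follows from (a). Take $m=\lfloor(n/\log^2n)^{1/3}\rfloor$ and $\nu=\lfloor m^2/\log n\rfloor$. By (13), Theorem 2(b) applies with probability tending to one. For large $n$ it gives $B_n(T)\ge\nu\ge n^{2/3}/\log^3n$.

(c) Lemma 4 with $J=M$ shows that $h(T)=\sum_{v\in T}|v|\log A+O(M\log^5M)$ with probability tending to one. Combine this with Theorem 1(b) and (F3). ∎

## VIII. Discussion

The self-entropy is computable in polynomial time. So, by (2), is the constant term of the Stochastic Complexity, within $O(\ell\log^2\ell)$. The maximization over subtrees in (3) cannot be simplified in the same way, unless P = NP.

*Proposition 1:* Given $T$, and $n$ in binary, it is NP-hard to approximate $R_n(T)$ within a factor $\ell_T^{1/14}$.

*Proof:* Take a graph with a large number $\nu$ of vertices, none isolated, and with independence number $\alpha$. Number the edges $e=1,2,\dots$ and put $s_e=01^{e+1}0$. Give the two endpoints $i$ of each edge $e$ different bits $b(e,i)$. Let $w_i$ be the concatenation of the words $(s_e\,b(e,i))^{2\nu}$ over the edges at $i$, so that $|w_i|=O(\nu^4)$.

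Put $P=\nu^6$ and $n=2^\nu$. Let $T$ consist of the factors of the words $0^Pw_i0^P$ that do not end in any $s_e$. This is a context tree, and the $s_e$ are the only contexts that occur inside its nodes. Each vertex $i$ has $P^2$ nodes $0^aw_i0^{a'}$ with $1\le a,a'\le P$. There are $O(\nu^{11})\le P^2$ other nodes. Hence $\ell_T=O(\nu^{13})$.

Given a maximum independent set, choose $u$ with $u_{b(e,i)|s_e}=1$ for all its vertices $i$ and their edges $e$. At least $\alpha P^2$ nodes then have cost zero. Lemma 1 and Theorem 1(a) give $R_n(T)\ge c\alpha P^2\nu$.

Conversely, let $\omega=C_0\ell_T^6$. For any $u$, each edge has an endpoint $i$ with $\gamma_u(w_i)\ge2\nu\log2>\log(n\omega)$. So at most $(\alpha+1)P^2$ nodes have cost at most $\log(n\omega)$, and Lemma 3 gives $R_n(T)\le C\alpha P^2\nu$.

Approximating $\alpha$ within $\nu^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [24], and the claim follows. ∎

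The errors in Theorem 1(a) amount to changing $n$ by a factor $\exp(O(\log^2\ell_U))$. This factor is $n^{o(1)}$ when the relevant subtrees have $\exp(o(\sqrt{\log n}))$ contexts, however large $T$ is. Section VII shows that this is the case for almost all trees. When the relevant subtrees have a size that is a power of $n$, the bounds remain valid but need not determine the order of $R_n(T)$.

The factor $\log^2\ell$ arises only from the product $k\beta$ in Lemma 2. It drops to $\log\ell$ for trees whose nodes all avoid some word of bounded length. We have not proved that it is necessary in general.

## References

[1] D. Aldous, "The continuum random tree II: an overview," in *Stochastic Analysis*, Cambridge University Press, pp. 23–70, 1991; "The continuum random tree III," *Ann. Probab.*, vol. 21, pp. 248–289, 1993.

[2] I. Csiszár & P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2065–2072, 1996.

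[3] L. D. Davisson, R. J. McEliece, M. B. Pursley, & M. S. Wallace, "Efficient universal noiseless source codes," *IEEE Trans. Inform. Theory*, vol. 27, pp. 269–279, 1981.

[4] P. Jacquet & W. Szpankowski, "Markov types and minimax redundancy for Markov sources," *IEEE Trans. Inform. Theory*, vol. 50, no. 7, 2004.

[5] S. Janson, "Random cutting and records in deterministic and random trees," *Random Structures and Algorithms*, vol. 29, pp. 139–179, 2006.

[6] D. P. Kennedy, "The Galton–Watson process conditioned on the total progeny," *J. Appl. Probab.*, vol. 12, pp. 800–806, 1975.

[7] G. Kersting, "On the height profile of a conditioned Galton–Watson tree," arXiv:1101.3656.

[8] I. Kontoyiannis, "Context-tree weighting and Bayesian Context Trees: Asymptotic and non-asymptotic justifications," arXiv:2211.02676, 2022.

[9] R. E. Krichevsky & V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

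[10] M. V. Mahoney, "Adaptive weighing of context models for lossless data compression," Technical Report CS-2005-16, Florida Institute of Technology, 2005.

[11] A. Martín, G. Seroussi, & M. J. Weinberger, "Linear time universal coding and time reversal of tree sources via FSM closure," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1442–1468, 2004.

[12] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, pp. 40–47, 1996.

[13] D. Ryabko, "Things Bayes can't do," *Proc. of Algorithmic Learning Theory*, 2016.

[14] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, no. 3, 1987.

[15] J. Takeuchi & A. R. Barron, "Stochastic complexity for tree models," *Proc. of IEEE Information Theory Workshop*, 2014.

[16] J. Takeuchi & A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

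[17] J. Takeuchi & T. Kawabata, "Exponential curvature of Markov models," *Proc. of IEEE ISIT*, pp. 2891–2895, 2007.

[18] J. Takeuchi, T. Kawabata, & A. R. Barron, "Properties of Jeffreys mixture for Markov sources," *IEEE Trans. Inform. Theory*, vol. 59, pp. 438–457, 2013.

[19] K. Tatwawadi, J. Jiao, & T. Weissman, "Minimax redundancy for Markov chains with large state space," *Proc. of IEEE ISIT*, 2018.

[20] M. J. Weinberger, J. Rissanen, & M. Feder, "A universal finite memory source," *IEEE Trans. Inform. Theory*, vol. 41, pp. 643–652, 1995.

[21] F. Willems, Y. Shtarkov, & T. Tjalkens, "The context-tree weighting method: basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[22] Q. Xie & A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inform. Theory*, vol. 46, pp. 431–445, 2000.

[23] J. Ziv & A. Lempel, "A universal algorithm for sequential data compression," *IEEE Trans. Inform. Theory*, vol. 23, pp. 337–343, 1977.

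[24] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.
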